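# A Short Proof of Convergence to Compact Sets for Inexact Orbits of Nonexpansive Mappings

Claude

*Autonomous unpublished manuscript*

Pustylnik, Reich, and Zaslavski proved that if each orbit of a nonexpansive self-mapping of a complete metric space converges to some compact set, then so does each inexact orbit with summable errors. We derive this theorem from a single inequality for the distance to an invariant set. We also give a short proof of a stronger form of their shift example, in which the errors are not summable.

## 1. Introduction

The orbits of a strict contraction on a complete metric space converge to a fixed point, by Banach's theorem. Those of a nonexpansive mapping need not converge at all, but they may still approach compact sets, as the orbits of a plane rotation do. Since iterates are rarely computed exactly, one would like to know whether such behavior survives a small error at every step.

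Butnariu, Reich, and Zaslavski [1] showed that, for a nonexpansive self-mapping of a complete metric space, convergence of all orbits is preserved under summable errors. Pustylnik, Reich, and Zaslavski obtained the corresponding result first for orbits attracted to a common closed set [2], and then for orbits attracted to compact sets which may depend on the initial point [3, Theorem 2.1].

The proof in [3], which is the only one we know of, restarts the exact iteration at a late point of the inexact orbit and compares the two sequences term by term, by induction. It then selects nearby points in the attracting set and extracts subsequences of subsequences, leaving a final diagonal argument to the reader. The same termwise comparison underlies the theory of almost-orbits [4, 5].

This note gives a proof with no termwise comparison and no subsequences. We keep from [3] the idea of restarting at a late point, but treat the resulting orbit only as an *invariant set*. A nonexpansive mapping cannot increase the distance to such a set, and this yields a finite net for the whole inexact orbit. Distance inequalities with summable errors are familiar from the theory of quasi-Fejér sequences [6], where the target is typically a set of fixed points. Here the target is an orbit, and no fixed point need exist.

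Section 2 contains the proof of [3, Theorem 2.1] under its original hypotheses. In Section 3, we obtain the nonconvergence result [3, Theorem 4.1] from one interpolation formula.

## 2. Convergence under summable errors

Let $(X,\rho)$ be a complete metric space. We write $\rho(x,A)=\inf_{a\in A}\rho(x,a)$ for any nonempty set $A\subset X$, closed or not, and $T^0$ denotes the identity. A set $N\subset X$ is an *$\epsilon$-net* for $A$ if every point of $A$ is at distance less than $\epsilon$ from some point of $N$. The only outside fact we use is the textbook criterion for compactness: a subset of a complete metric space has compact closure if and only if it is *totally bounded*, that is, has a finite $\epsilon$-net for every $\epsilon>0$.

**Theorem 2.1** ([3, Theorem 2.1]). *Let $T:X\to X$ be nonexpansive, that is, $\rho(Tx,Ty)\le\rho(x,y)$ for all $x,y\in X$. Suppose that every $x\in X$ admits a nonempty compact set $E(x)\subset X$ with $\rho(T^ix,E(x))\to0$ as $i\to\infty$. Let $\{x_n\}_{n=0}^\infty\subset X$ and $\{\gamma_n\}_{n=0}^\infty\subset(0,\infty)$ satisfy*

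$$\sum_{n=0}^\infty\gamma_n<\infty,\qquad \rho(x_{n+1},Tx_n)\le\gamma_n\quad(n\ge0). \tag{2.1}$$

*Then $\rho(x_n,F)\to0$ for some nonempty compact set $F\subset X$.*

*Proof.* Given $\epsilon>0$, choose $k$ with $\sum_{n\ge k}\gamma_n<\epsilon$, and let $A=\{T^ix_k:i\ge0\}$. Since $T(A)\subset A$ and $T$ is nonexpansive,

$$\rho(x_{n+1},A)\le\gamma_n+\rho(Tx_n,T(A))\le\gamma_n+\rho(x_n,A). \tag{2.2}$$

As $x_k\in A$, summing gives $\rho(x_n,A)<\epsilon$ for all $n\ge k$.

Only finitely many points $a\in A$ satisfy $\rho(a,E(x_k))\ge\epsilon$. Adjoin these points and $x_0,\dots,x_k$ to a finite $\epsilon$-net for $E(x_k)$. By the triangle inequality, the result is a finite $3\epsilon$-net for $\{x_n:n\ge0\}$. Since $\epsilon$ was arbitrary, the closure $F$ of $\{x_n:n\ge0\}$ is compact, and $\rho(x_n,F)=0$ for all $n$. $\square$

**Remark 2.2.** The proof uses the hypotheses on $T$ only through the following consequence of them:

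(P) each $x\in X$ lies in a totally bounded set $A$ such that $\rho(Tz,A)\le\rho(z,A)$ for all $z\in X$.

Indeed, if $A$ is such a set for $x_k$, then again $\rho(x_{n+1},A)\le\gamma_n+\rho(x_n,A)$, and a finite $\epsilon$-net for $A$, together with $x_0,\dots,x_k$, is a $2\epsilon$-net for the inexact orbit.

Property (P) can hold even when the termwise comparison of [3] is false. On $X=\mathbb R$, consider the discontinuous mapping given by $Tz=1$ for $z>1$ and $Tz=0$ otherwise. Since $|Tz|\le|z|$, (P) holds with $A=[-|x|,|x|]$. The sequence $x_n=1+2^{-n}$ satisfies (2.1) with $\gamma_n=2^{-n-1}$. Every exact orbit, however, equals $0$ from its second step on, and so is eventually at distance greater than $1$ from this sequence.

## 3. An example of nonconvergence under nonsummable errors

The identity mapping of the real line already shows that summability cannot be dropped from Theorem 2.1 (see [3, Proposition 3.1]). We consider here the more delicate example of [3, Section 4], in which the space is bounded and all exact orbits have the same limit.

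Let $X$ be the closed convex set of nonnegative sequences in the closed unit ball of $\ell^1$, with $\rho(x,y)=\|x-y\|_1$. Define the linear shifts

$$T(\xi_1,\xi_2,\dots)=(\xi_2,\xi_3,\dots),\qquad S(\xi_1,\xi_2,\dots)=(0,\xi_1,\xi_2,\dots).$$

Both map $X$ into itself, and $TS$ is the identity. The mapping $T$ is nonexpansive, and $T^ix\to0$ for each $x\in X$. The last assertion of the next theorem is [3, Theorem 4.1].

**Theorem 3.1.** *Let $X$ and $T$ be as above, let $x,v_1,v_2,\ldots\in X$, and let $r_i\ge0$ satisfy $\sum_{i=0}^\infty r_i=\infty$. Then $\{v_q\}_{q=1}^\infty$ is a subsequence of some sequence $\{y_i\}_{i=0}^\infty\subset X$ with*

$$y_0=x,\qquad \rho(y_{i+1},Ty_i)\le r_i\quad(i\ge0). \tag{3.1}$$

*In particular, some sequence in $X$ satisfying (3.1) converges to no nonempty compact subset of $X$.*

The proof rests on joining two given points by a finite inexact orbit. Spreading a displacement over many steps is a standard way of building chains in linear dynamics; see [7] for chain recurrence of shifts.

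**Lemma 3.2.** *Let $\{r_i\}$ be as in Theorem 3.1, let $u,v\in X$, and let $k\ge0$ be an integer. There are $n>k$ and $y_k,\dots,y_n\in X$ such that $y_k=u$, $y_n=v$, and $\rho(y_{i+1},Ty_i)\le r_i$ for $k\le i<n$.*

*Proof.* Choose $n>k$ with $R=\sum_{j=k}^{n-1}r_j\ge2$. For $k\le i\le n$, put

$$t_i=\frac1R\sum_{j=k}^{i-1}r_j,\qquad y_i=(1-t_i)\,T^{i-k}u+t_i\,S^{n-i}v. \tag{3.2}$$

Then $y_k=u$, $y_n=v$, and $y_i\in X$ by convexity. Since $T$ is linear and $TS$ is the identity, we have for $k\le i<n$

$$\|y_{i+1}-Ty_i\|_1=\frac{r_i}{R}\,\bigl\|S^{n-i-1}v-T^{i+1-k}u\bigr\|_1\le\frac{2r_i}{R}\le r_i.\qquad\square$$

*Proof of Theorem 3.1.* Starting at time $0$, use Lemma 3.2 to join $x$ to $v_1$, then $v_1$ to $v_2$, and so on, each piece beginning at the time when the previous one ends. This proves the first assertion.

For the second, let $v_q$ be the $q$th unit vector, so that $\rho(v_p,v_q)=2$ for $p\ne q$. If $\rho(y_i,E)\to0$ for a nonempty set $E\subset X$, then for every large $q$ there is $z_q\in E$ with $\rho(z_q,v_q)<1/2$. The mutual distances of these points exceed $1$, so $E$ is not compact. $\square$
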